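\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
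\DeclareMathOperator{\cco}{\overline{co}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Reg}{Reg}

\title{Major-Minor Mean Field Game of Stopping beyond Finitely Many Major States: A Finite Determinacy Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the discrete-time, finite-horizon major-minor mean field game of stopping of Yu, Zhang, Zhang and Zhou, who obtained a relaxed equilibrium when the major player has finitely many states. We let her state space be Polish and her transition kernel be dominated and continuous in total variation. For bounded rewards and data continuous in the minor state, the action and the mean field, we construct a relaxed equilibrium that is adapted to the major player's state and remains an equilibrium after her deviations. We do so when her state space is countable, and, for an arbitrary Polish state space, when the one-step incentives are \emph{finitely determined}. The latter holds if the minor state and the major action each range over a finite set, or over a compact interval on which the relevant kernel and rewards are analytic and complete indifference is excluded. It also holds in a class of models with Gaussian noise for both types of players. No monotonicity or smallness is required. Counterexamples show that, for either type of player, the analytic criterion fails if analyticity is weakened to $C^\infty$, if the interval is replaced by a square, or if complete indifference is allowed.
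\end{abstract}

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe equilibria in large populations of small players. In an MFG of optimal stopping each player chooses when to leave. These games were studied probabilistically by Nutz \cite{Nutz} and by Carmona, Delarue and Lacker \cite{CDL17}, through obstacle problems by Bertucci \cite{Bertucci}, and through linear programming by Bouveret, Dumitrescu and Tankov \cite{BDT}. Another line of work adds a major player, whose influence survives in the large population limit; see \cite{Huang,CZ,DM} for continuous time and \cite{Cui} for discrete time with finite spaces.

The state of a major player acts as a common noise, so the mean field is random. An equilibrium is called strong if the mean field is adapted to this noise, and weak if additional public randomness is allowed. For a continuously distributed noise, compactness arguments give weak equilibria \cite{CDL16,CDL17}. The general strong existence results for stopping games that we know of need either an order structure \cite{CDL17,HTZ,FP} or a discrete noise. Dumitrescu, Leutscher and Tankov \cite{DLT} treat a common noise with finitely many states. Ferrari and Pajola \cite{FP}, building on He, Tan and Zou \cite{HTZ}, treat in continuous time a noise generated by a countable partition.

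The closest work to ours is that of Yu, Zhang, Zhang and Zhou \cite{YZZZ}. They formulate a discrete-time game in which the major player controls or stops her state and the minor players stop. By vanishing entropy regularization they prove that a strong relaxed equilibrium exists \cite[Theorem 5.3]{YZZZ}. Their major player has finitely many states. Her action set is either finite, or a Euclidean set with a cone property on which the data are Lipschitz.

We keep their model and their notion of equilibrium, and let the major player move in a Polish space with a dominated kernel. Under the boundedness and continuity conditions of Assumption \ref{a:cont}, Theorem \ref{thm:main} gives a strong relaxed equilibrium in two cases. In the first, the major state space is countable. In the second, it is arbitrary, and Assumptions \ref{a:minor} and \ref{a:major} hold. Roughly, these ask that a player's best responses be unchanged by small perturbations of the continuation value that preserve finitely many linear functionals. This follows from analyticity and nondegeneracy in a one-dimensional minor state and a one-dimensional major action (Corollary \ref{cor:analytic}). The dependence on the mean field need only be continuous, and the dependence on the major player's path need only be measurable.

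The proof uses a backward recursion for sets of equilibrium values. We first convexify these sets on the nonatomic part of the major player's transition and solve a fixed point problem (Theorem \ref{thm:convex}). We then remove the convexification (Theorem \ref{thm:purify}). This scheme comes from dynamic games. Public randomization was used by Harris, Reny and Robson \cite{HRR}, and He and Sun \cite{HS20} and Barelli and Duggan \cite{BD} dispensed with it when Nature's moves are atomless. Those games have finitely many players and observed actions, so only a finite-dimensional expected payoff has to be preserved after each action profile. Here a single continuation must provide the right incentives at every minor state, and also for every major action, because that action is not observed. Lyapunov's convexity theorem cannot preserve infinitely many integrals. The new observation is that it need not. An analytic kernel turns every bounded continuation value into an analytic function, and the sign of such a function is fixed by finitely many derivatives at its zeros together with a uniform estimate elsewhere.

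The result goes beyond \cite[Theorem 5.3]{YZZZ} in three ways. First, it admits continuously distributed major states together with a continuum of minor states and actions, including the Gaussian models of Corollary \ref{cor:gauss}. Second, for finite or countable major state spaces it needs neither the Lipschitz nor the cone condition, and it allows any compact metric action space. Third, the equilibrium is perfect: the mean field stays consistent and optimal after deviations of the major player, whereas \cite{YZZZ} leaves it unconstrained on paths of probability zero. We also show that the finiteness hypothesis of \cite{YZZZ} cannot simply be deleted (Theorem \ref{thm:counter}).

Section \ref{s:model} describes the game and Section \ref{s:assump} states the assumptions. Section \ref{s:convex} solves the convexified problem, and Section \ref{s:main} proves the main theorem. Section \ref{s:examples} contains the Gaussian models and the counterexamples. Appendix \ref{app:A} proves the deferred lemmas, and Appendix \ref{app:B} states the measure-theoretic tools.

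\paragraph{Notations}
For a Polish space $E$, we write $\cP(E)$ and $\cP^{\mathrm{sub}}(E)$ for the Borel probability and subprobability measures, with the weak topology. For compact $E$, the space $C(E)$ carries the supremum norm. We put $\rho(\varphi)=\int\varphi\,d\rho$ and, for a kernel $R$, $R\varphi(x)=\int\varphi(x')R(x,dx')$. The convex hull and its closure are $\co$ and $\cco$, and $\sgn$ takes values in $\{-1,0,1\}$. Continuous images of Polish spaces, and the empty set, are called Souslin sets. The word \emph{analytic} is reserved for real analytic maps. A kernel $R$ is analytic if $x\mapsto R(x,\cdot)$ is locally the sum of a power series converging in total variation.

\section{Problem Formulation}\label{s:model}

Fix a horizon $T\ge1$. The major player has state $X^0_t$ in a Polish space $S^0$ and actions in a nonempty compact metric space $A$. A minor player has state $X_t$ in a nonempty compact metric space $S$, and $\cM:=\cP^{\mathrm{sub}}(S)$. The path $U_t=(X^0_0,\dots,X^0_t)$ takes values in $W_t:=(S^0)^{t+1}$, and we write $(u,y)\in W_{t+1}$ for $u\in W_t$, $y\in S^0$. Assumption \ref{a:cont} below is in force throughout.

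A \emph{profile} $(\mu,m,\alpha)$ consists of Borel maps
\[
\mu_t:W_t\to\cM\quad(t\le T),\qquad m_t:W_t\to\cM,\quad \alpha_t:W_t\to\cP(A)\quad(t<T).
\]
They represent the conditional distribution of the minor players who stop at $t$, that of the minor players who continue, and the major player's relaxed control. We set $m_T=0$. Without a time index, the same letters also denote elements of $\cM$ and $\cP(A)$.

\subsection{Transition Law}

The initial law of $(X_0,U_0)$ is $m_0^*(dx,du)=\nu_0(u)(dx)P^0_0(du)$. Given the path $u\in W_t$, the action $a$ and the distribution $m$ of continuing players, the two states move independently with kernels
\[
P^0_{t+1}(u,a,m,dy)=q_{t+1}(u,a,m,y)\,\lambda(dy)\qquad\text{and}\qquad P_{t+1}(x,u,m,dx'),
\]
where $\lambda\in\cP(S^0)$ is a fixed reference measure. Let $Y_a$ be the countable set of atoms of $\lambda$, and let $Y_c=S^0\setminus Y_a$. We abbreviate $P^{u,m}_{t+1}=P_{t+1}(\cdot,u,m,\cdot)$ and put
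\[
q_{t+1}(u,\alpha,m,y)=\int_Aq_{t+1}(u,a,m,y)\,\alpha(da),\qquad F_t(u,m)=\int_SP_{t+1}(x,u,m,\cdot)\,m(dx).
\]
Under a profile, $(X,U)$ moves from $(x,u)$ to $(x',(u,y))$ with the kernel
\[
\pi_{t+1}(x,u;dx',dy)=P_{t+1}(x,u,m_t(u),dx')\,q_{t+1}(u,\alpha_t(u),m_t(u),y)\,\lambda(dy).
\]
The law $p_t(\cdot;\alpha,m)$ of $U_t$ is absolutely continuous with respect to $\Lambda_t:=P_0^0\otimes\lambda^{\otimes t}$.

\subsection{Objective Functionals}

Given $(\mu,m)$, the major player maximizes over relaxed controls
\[
J^0(\alpha;\mu,m)=\mathbb E\Big[\sum_{t<T}\int_Af^0_t(U_t,a,m_t(U_t))\,\alpha_t(U_t)(da)+g^0(U_T,\mu_T(U_T))\Big].
\]
As in \cite{BDT,YZZZ}, the stopping problem is written as a linear program. Let $\cR[m;\alpha]$ be the set of families $\tilde\mu_t,\tilde m_t\in\cP^{\mathrm{sub}}(S\times W_t)$ with $\tilde m_T=0$ and
\begin{equation}\label{eq:LP}
\tilde\mu_0+\tilde m_0=m_0^*,\qquad \tilde\mu_{t+1}+\tilde m_{t+1}=\tilde m_t\pi_{t+1}\quad(t<T).
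\end{equation}
This is the constraint of \cite[Definition 2.1]{YZZZ}, tested one date at a time. A minor player maximizes over $\cR[m;\alpha]$
\[
J^1(\tilde\mu,\tilde m;\mu,m)=\sum_{t<T}\int f_t(x,u,m_t(u))\,\tilde m_t(dx,du)+\sum_{t\le T}\int g_t(x,u,\mu_t(u))\,\tilde\mu_t(dx,du).
\]

\subsection{Major-Minor Mean Field Equilibrium}

The following notion is that of \cite[Definition 2.4]{YZZZ}.

\begin{definition}[Relaxed Equilibrium]\label{def:relaxed}
A profile $(\mu,m,\alpha)$ is a relaxed equilibrium if $\alpha$ maximizes $J^0(\cdot;\mu,m)$ and the measures
\begin{equation}\label{eq:occ}
\tilde\mu_t=\mu_t(u)(dx)\,p_t(du;\alpha,m),\qquad \tilde m_t=m_t(u)(dx)\,p_t(du;\alpha,m)
\end{equation}
belong to $\cR[m;\alpha]$ and maximize $J^1(\cdot;\mu,m)$ there.
\end{definition}

For any profile, let $V^0_T(u)=g^0(u,\mu_T(u))$, $V_T(x,u)=g_T(x,u,\mu_T(u))$ and, for $t<T$,
\begin{equation}\label{eq:DP}
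\begin{aligned}
Q_t(a,u)&=f^0_t(u,a,m_t(u))+\int V^0_{t+1}(u,y)\,P^0_{t+1}(u,a,m_t(u),dy),\\
D_t(x,u)&=f_t(x,u,m_t(u))+\pi_{t+1}V_{t+1}(x,u)-g_t(x,u,\mu_t(u)),\\
V^0_t(u)&=\max_{a\in A}Q_t(a,u),\qquad V_t(x,u)=g_t(x,u,\mu_t(u))+D_t(x,u)^+.
\end{aligned}
\end{equation}
These functions are bounded, Borel, and continuous in $a$ and $x$. The function $D_t$ is the gain from continuing rather than stopping. Put $\nu_{t+1}(u,y)=F_t(u,m_t(u))$, and consider the following conditions at a path $u\in W_t$:
\begin{enumerate}
\item[(E1)] $\mu_t(u)+m_t(u)=\nu_t(u)$;
\item[(E2)] if $t<T$, then $\alpha_t(u)$ is carried by the maximizers of $Q_t(\cdot,u)$;
\item[(E3)] if $t<T$, then $m_t(u)(\{D_t(\cdot,u)<0\})=\mu_t(u)(\{D_t(\cdot,u)>0\})=0$.
\end{enumerate}

\begin{lemma}\label{lem:char}
A profile is a relaxed equilibrium if and only if, for each $t$, conditions {\upshape(E1)--(E3)} hold $p_t(\cdot;\alpha,m)$-a.e.
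\end{lemma}
The proof is given in Appendix \ref{app:A}.

\begin{definition}[Perfect Relaxed Equilibrium]
A profile is a perfect relaxed equilibrium if, for each $t$, conditions {\upshape(E1)--(E3)} hold $\Lambda_t$-a.e.
\end{definition}

By Lemma \ref{lem:char}, such a profile is a relaxed equilibrium. Moreover, (E1)--(E3) then hold almost surely whichever control the major player actually uses.

\section{Technical Assumptions}\label{s:assump}

\begin{assumption}\label{a:cont}
The maps $q_t,P_t,f^0_t,g^0,f_t,g_t$ are Borel, and the rewards are bounded. For each fixed path $u$:
\begin{enumerate}[\upshape(i)]
\item $(a,m)\mapsto q_{t+1}(u,a,m,\cdot)\in L^1(\lambda)$ is continuous;
\item $(x,m)\mapsto P_{t+1}(x,u,m,\cdot)\in\cP(S)$ is continuous;
\item each reward is jointly continuous in its remaining arguments.
\end{enumerate}
\end{assumption}

We next describe classes that contain all continuation values. Let $M_t=\|g^0\|_\infty+\sum_{s=t}^{T-1}\|f^0_s\|_\infty$, and let $\cC^0_t$ be the set of Borel functions $S^0\to[-M_t,M_t]$. Define bounded closed convex subsets of $C(S)$ by
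\begin{align*}
\cC_T&=\cco\{g_T(\cdot,u,\mu):u\in W_T,\ \mu\in\cM\},\\
\cC_t&=\cco\big\{g_t(\cdot,u,\mu)\vee\big(f_t(\cdot,u,m)+P^{u,m}_{t+1}\varphi\big):u\in W_t,\ \mu,m\in\cM,\ \varphi\in\cC_{t+1}\big\}.
\end{align*}

The name of the next notion is borrowed from singularity theory.

\begin{definition}[Finite Determinacy]\label{def:fd}
Let $R$ be a stochastic kernel from a compact metric space $K$ to a Polish space $E$, and let $c\in C(K)$. Let $\cC$ be a uniformly bounded family of Borel functions on $E$ such that $h_\varphi:=c+R\varphi$ is continuous for all $\varphi\in\cC$. The sign of $h_\varphi$ is finitely determined in $\cC$ if there are $\delta>0$ and finitely many signed measures $\rho_i$, in the total variation closure of the span of $\{R(x,\cdot):x\in K\}$, such that for all $\varphi'\in\cC$,
\[
\rho_i(\varphi')=\rho_i(\varphi)\ \text{for all }i\quad\text{and}\quad\|h_{\varphi'}-h_\varphi\|_\infty\le\delta
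\qquad\Longrightarrow\qquad \sgn h_{\varphi'}=\sgn h_\varphi\ \text{on }K.
\]
We call the $\rho_i$ determining measures.
\end{definition}

\begin{lemma}\label{lem:fd}
The sign of $h_\varphi$ is finitely determined if $K$ is a finite union of compact sets $I$, each with one of the following properties:
\begin{enumerate}[\upshape(a)]
\item $h_\varphi$ has no zero in $I$;
\item the measures $R(x,\cdot)$, $x\in I$, span a finite-dimensional space, as happens if $I$ is finite;
\item $I\subset\mR$ is a nondegenerate interval, $c$ and $R$ are analytic on $I$, and $h_\varphi\not\equiv0$ on $I$;
\item $I$ is an interval on which $h_{\varphi'}$ is strictly increasing for every $\varphi'\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
We can collect the determining measures of the pieces and take the smallest $\delta$, so assume $K=I$. In case (a), take $\delta<\min|h_\varphi|$. In case (b), take a basis of the span, which forces $h_{\varphi'}=h_\varphi$. In case (d), either (a) applies, or $h_\varphi$ has a single zero $x_0$ and the measure $R(x_0,\cdot)$ suffices.

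In case (c), $h_\varphi$ is analytic and has finitely many zeros. Let $x_0$ be one of them, of order $n$. Near $x_0$ we have $|h_\varphi(x)|\ge\kappa|x-x_0|^n$ for some $\kappa>0$, and
\[
R(x,\cdot)=\sum_{j=0}^n(x-x_0)^j\rho_j+O(|x-x_0|^{n+1})\qquad\text{in total variation}.
\]
The $\rho_j$ are limits of difference quotients, so they lie in the closed span. If $\varphi'\in\cC$ and $\rho_j(\varphi')=\rho_j(\varphi)$ for $j\le n$, then
\[
|h_{\varphi'}(x)-h_\varphi(x)|\le C|x-x_0|^{n+1},
\]
where $C$ does not depend on $\varphi'$ because $\cC$ is uniformly bounded. Hence $|h_{\varphi'}-h_\varphi|\le\frac12|h_\varphi|$ on a relatively open neighborhood of $x_0$ that does not depend on $\varphi'$, and the signs agree there. Do this at each zero, and apply (a) to the complement of these neighborhoods.
\end{proof}

The remaining two assumptions are needed only when $\lambda(Y_c)>0$.

\begin{assumption}[Minor Players]\label{a:minor}
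For all $t\le T-2$, $u\in W_t$, $\mu,m\in\cM$ and $\varphi\in\cC_{t+1}$, the sign of
\begin{equation}\label{eq:gap}
f_t(\cdot,u,m)-g_t(\cdot,u,\mu)+P^{u,m}_{t+1}\varphi
\end{equation}
is finitely determined in $\cC_{t+1}$.
\end{assumption}

Let $\cG$ be a sub-$\sigma$-field of the Borel sets of $Y_c$. A \emph{$\cG$-atom} is a Borel set $Y\subset Y_c$ with $\lambda(Y)>0$ such that every Borel subset of $Y$ agrees, up to a null set, with $Y\cap G$ for some $G\in\cG$. If $\cG$ is trivial, there is no $\cG$-atom.

\begin{assumption}[Major Player]\label{a:major}
For all $t\le T-2$, $u\in W_t$ and $m\in\cM$, one of the following holds.
\begin{enumerate}[\upshape(i)]
\item For all $\varphi\in\cC^0_{t+1}$ and $r\in\mR$, the sign of
\begin{equation}\label{eq:gap0}
a\mapsto f^0_t(u,a,m)-r+\int\varphi(y)\,P^0_{t+1}(u,a,m,dy)
\end{equation}
is finitely determined in $\cC^0_{t+1}$.
\item There are a $\sigma$-field $\cG$ with no $\cG$-atom, a function $0\le\phi\in L^1(\lambda)$ and $\cG$-measurable functions $\psi_a\ge0$ such that $q_{t+1}(u,a,m,\cdot)=\psi_a\phi$ a.e.\ on $Y_c$ for each $a\in A$.
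\end{enumerate}
\end{assumption}

Alternative (ii) says that the major state has a nonatomic component that carries no further information about the action. It adapts the conditions of Duggan \cite{Duggan} and of He and Sun \cite{HS17} for stochastic games.

\section{Existence of Convexified Equilibrium}\label{s:convex}

A pair of values for the two types of players is an element $b=(b^0,b^1)$ of the separable Banach space $\mB=\mR\times C(S)$. Let $\mK_t=[-M_t,M_t]\times\cC_t$, and let $L_t$ be the set of $\lambda$-classes of Borel maps $S^0\to\mK_t$. With the norm of $L^1(\lambda;\mB)$, the set $L_t$ is Polish; Borel and Souslin sets refer to this topology. Convergence, continuity and compactness in $L_t$ refer instead to the Hausdorff locally convex topology $\ft$ generated by the seminorms
\[
w\mapsto\Big\|\int\phi\,w\,d\lambda\Big\|_{\mB},\qquad\phi\in L^1(\lambda).
\]
It is metrizable on $L_t$, because $\mK_t$ is bounded and $L^1(\lambda)$ is separable. Evaluation at an atom of $\lambda$ is $\ft$-continuous.

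Let $Z=\cM\times\cM\times\cP(A)$. For $t<T$, $u\in W_t$, $z=(\mu,m,\alpha)\in Z$ and $w\in L_{t+1}$, one step of \eqref{eq:DP} reads
\begin{equation}\label{eq:step}
\begin{aligned}
Q[u,z,w]&=f^0_t(u,\cdot,m)+\int w^0(y)\,q_{t+1}(u,\cdot,m,y)\,\lambda(dy),\\
D[u,z,w]&=f_t(\cdot,u,m)-g_t(\cdot,u,\mu)+P^{u,m}_{t+1}\bar w,\qquad \bar w:=\int w^1(y)\,q_{t+1}(u,\alpha,m,y)\,\lambda(dy),\\
\cT_t(u,z,w)&=\big(\max Q[u,z,w],\ g_t(\cdot,u,\mu)+D[u,z,w]^+\big).
\end{aligned}
\end{equation}
Since $\cC_{t+1}$ is closed and convex, $\bar w\in\cC_{t+1}$, and hence $\cT_t(u,z,w)\in\mK_t$. At the last date put $\cT_T(u,\nu)=(g^0(u,\nu),g_T(\cdot,u,\nu))$. For $Q\in C(A)$ and $D\in C(S)$ define the regret
\[
\Reg(z;Q,D)=\max Q-\alpha(Q)+m(D^-)+\mu(D^+).
\]
It is nonnegative, jointly continuous and affine in $z$. It vanishes exactly when $z$ satisfies (E2) and (E3) for $(Q,D)$.

The three lemmas of this section are proved in Appendix \ref{app:A}. The first is a version of a standard compactness property of sets of selections.

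\begin{lemma}\label{lem:compact}
Let $H(y)\subset\mK_t$, $y\in S^0$, be any family of compact convex sets. Then $\{w\in L_t:w(y)\in H(y)\text{ a.e.}\}$ is compact and convex. If $w_n\to w$ in this set, then
\begin{equation}\label{eq:tail}
w(y)\in\bigcap_k\cco\{w_n(y):n\ge k\}\qquad\text{for a.e. }y.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:cont}
The maps $F_t$, $Q$, $D$ and $\cT_t$, with values in $\cM$, $C(A)$, $C(S)$ and $\mB$, are jointly Borel. For fixed $u$ they are continuous in their other arguments.
\end{lemma}

Fix points $k_t\in\mK_t$. Put $H_T(u)=\cco(\{k_T\}\cup\cT_T(u,\cM))$ and, backwards in time,
\[
\cS_t(u)=\{w\in L_{t+1}:w(y)\in H_{t+1}(u,y)\text{ a.e.}\},\qquad H_t(u)=\cco\big(\{k_t\}\cup\cT_t(u,Z\times\cS_t(u))\big).
\]
In a Banach space the closed convex hull of a compact set is compact. By Lemmas \ref{lem:compact} and \ref{lem:cont}, all the sets $\cS_t(u)$ and $H_t(u)$ are therefore nonempty, compact and convex.

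\begin{definition}[Equilibrium Values]\label{def:E}
Let $E_T(u,\nu)=\bar E_T(u,\nu)=\{\cT_T(u,\nu)\}$. For $t<T$, $u\in W_t$ and $\nu\in\cM$, let $E_t(u,\nu)$ be the set of all $\cT_t(u,z,w)$ such that $z=(\mu,m,\alpha)\in Z$ and $w\in L_{t+1}$ satisfy
\begin{gather}
\mu+m=\nu,\qquad \Reg\big(z;Q[u,z,w],D[u,z,w]\big)=0,\label{eq:stage}\\
w(y)\in E_{t+1}\big((u,y),F_t(u,m)\big)\quad\text{for a.e. }y.\label{eq:strong}
\end{gather}
The set $\bar E_t(u,\nu)$ of convexified equilibrium values is defined in the same way, with \eqref{eq:strong} replaced by
\begin{align}
w(y)&\in\bar E_{t+1}\big((u,y),F_t(u,m)\big)&&\text{for all }y\in Y_a,\label{eq:atom}\\
w(y)&\in\cco\bar E_{t+1}\big((u,y),F_t(u,m)\big)&&\text{for a.e. }y\in Y_c.\label{eq:diffuse}
\end{align}
\end{definition}

Backward induction gives $E_t(u,\nu)\subset\bar E_t(u,\nu)\subset H_t(u)$, and every $w$ in the definition lies in $\cS_t(u)$. We take no convex hull at the atoms, because it could not be removed later. Atoms occur, for instance, whenever the major player can stop.

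\begin{lemma}\label{lem:E}
\begin{enumerate}[\upshape(i)]
\item The graphs of $E_t$ and $\bar E_t$ are Souslin. So is, for $t<T$, the set of $(u,\nu,z,w)$ satisfying \eqref{eq:stage} and \eqref{eq:strong}.
\item For fixed $u$, the map $\nu\mapsto\bar E_t(u,\nu)$ has a closed graph. For $t<T$, the set of $(m,w)\in\cM\times\cS_t(u)$ satisfying \eqref{eq:diffuse} is closed.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:convex}
Under Assumption \ref{a:cont}, the set $\bar E_t(u,\nu)$ is nonempty and compact for all $t$, $u$ and $\nu$.
\end{theorem}

\begin{proof}
Compactness follows from Lemma \ref{lem:E}(ii). Nonemptiness is clear at $T$. Assume it at all dates after $t$, and fix $u\in W_t$ and $\nu\in\cM$. Since \eqref{eq:atom} is not a convex condition, we solve simultaneously at all paths reached from $u$ through atoms.

Let $\mathcal N_s=\{u\}\times Y_a^{s-t}\subset W_s$ for $t\le s\le T$, and let
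\[
\Xi=\prod_{s=t}^{T-1}\prod_{\omega\in\mathcal N_s}\big(Z\times\cS_s(\omega)\big).
\]
This countable product is a nonempty compact convex metrizable subset of a Hausdorff locally convex space. For $\xi=(z_\omega,w_\omega)_\omega\in\Xi$, with $z_\omega=(\mu_\omega,m_\omega,\alpha_\omega)$, put $\nu_u(\xi)=\nu$. For $\omega\in\mathcal N_s$ with $s<T$, and $y\in Y_a$, put
\[
\nu_{(\omega,y)}(\xi)=F_s(\omega,m_\omega),\qquad v_\omega(\xi)=\cT_s(\omega,z_\omega,w_\omega).
\]
For $\omega\in\mathcal N_T$ put $v_\omega(\xi)=\cT_T(\omega,\nu_\omega(\xi))$. These maps are continuous in $\xi$, and $v_\omega(\xi)\in H_s(\omega)$ for $\omega\in\mathcal N_s$.

Let $\Phi(\xi)$ be the set of $\xi'\in\Xi$ such that, for all $s<T$ and $\omega\in\mathcal N_s$:
\begin{enumerate}[\upshape(1)]
\item $\mu'_\omega+m'_\omega=\nu_\omega(\xi)$ and $\Reg(z'_\omega;Q[\omega,z_\omega,w_\omega],D[\omega,z_\omega,w_\omega])=0$;
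\item $w'_\omega(y)=v_{(\omega,y)}(\xi)$ for $y\in Y_a$;
\item $w'_\omega(y)\in\cco\bar E_{s+1}((\omega,y),F_s(\omega,m_\omega))$ for a.e.\ $y\in Y_c$.
\end{enumerate}
These conditions are convex in $\xi'$. To satisfy (1), restrict $\nu_\omega(\xi)$ to $\{D\le0\}$ and to $\{D>0\}$, and take a Dirac mass at a maximizer of $Q$. Condition (3) can be satisfied by the induction hypothesis, Lemma \ref{lem:E}(i) and the selection theorem (B1) of Appendix \ref{app:B}. Together with (2), this gives an element of $\cS_s(\omega)$. Hence $\Phi(\xi)\ne\emptyset$. The graph of $\Phi$ is closed, by continuity for (1) and (2), and by Lemma \ref{lem:E}(ii) for (3).

The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} gives $\xi\in\Phi(\xi)$. Backward induction on $s$ and Definition \ref{def:E} show that $v_\omega(\xi)\in\bar E_s(\omega,\nu_\omega(\xi))$ for all $\omega\in\mathcal N_s$. In particular $v_u(\xi)\in\bar E_t(u,\nu)$.
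\end{proof}

\section{Existence of Relaxed Equilibrium}\label{s:main}

The central step is that $E_t$ and $\bar E_t$ cannot be distinguished by finitely many linear functionals.

\begin{theorem}\label{thm:purify}
Let Assumptions \ref{a:cont}--\ref{a:major} hold. For all $t,u,\nu$ and every bounded linear map $\Psi:\mB\to\mR^k$,
\[
\Psi\big(E_t(u,\nu)\big)=\Psi\big(\bar E_t(u,\nu)\big).
\]
In particular, $E_t(u,\nu)$ is nonempty.
\end{theorem}

\begin{proof}
The sets at date $T$ are singletons, so $E_t=\bar E_t$ for $t\in\{T-1,T\}$. Let $t\le T-2$ and assume the claim at date $t+1$. Take $v=\cT_t(u,z,w)\in\bar E_t(u,\nu)$, with $z=(\mu,m,\alpha)$ and $w$ as in Definition \ref{def:E}. Write $Q,D,\bar w$ for the quantities in \eqref{eq:step}, and set
\[
\Gamma(y)=E_{t+1}\big((u,y),F_t(u,m)\big),\qquad\bar\Gamma(y)=\bar E_{t+1}\big((u,y),F_t(u,m)\big).
\]
The components of $\Psi$ have the form $b\mapsto c_jb^0+\eta_j(b^1)$ with finite signed measures $\eta_j$. It suffices to find $v'\in E_t(u,\nu)$ with the same first component as $v$ and the same $\eta_j$-integrals of the second. We keep $z$ and change only $w$.

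\medskip\noindent\textbf{Step 1: The quantities to be preserved.}
Choose a sequence $(\rho_i)$ of finite signed measures on $S$ that contains:
\begin{itemize}
\item determining measures for the sign of $D$, given by Assumption \ref{a:minor} with $\varphi=\bar w$;
\item the measures $\eta_j':=\int_{\{D>0\}}P_{t+1}(x,u,m,\cdot)\,\eta_j(dx)$, $j\le k$;
\item the Dirac masses at a countable dense subset of $S$.
\end{itemize}
Choose a dense sequence $(\phi_j)$ in $L^1(\lambda)$ that contains $q_{t+1}(u,\alpha,m,\cdot)$ and the following further functions. Under Assumption \ref{a:major}(i), include the densities of determining measures for $\varphi=w^0$ and $r=v^0$, and let $\cG$ be trivial. These densities exist because the measures absolutely continuous with respect to $\lambda$ form a closed subspace. Under Assumption \ref{a:major}(ii), include $\phi$ and use the $\sigma$-field $\cG$ given there. Finally, put
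\[
\Psi_N(b)=\big(b^0,\rho_1(b^1),\dots,\rho_N(b^1)\big)\in\mR^{N+1}.
\]

\medskip\noindent\textbf{Step 2: Selections with prescribed moments.}
Fix $N$. The set $\Psi_N\bar\Gamma(y)\subset\mR^{N+1}$ is compact, so its convex hull is closed. By \eqref{eq:diffuse} and the induction hypothesis,
\[
\Psi_Nw(y)\in\co\Psi_N\bar\Gamma(y)=\co\Psi_N\Gamma(y)\qquad\text{for a.e. }y\in Y_c.
\]
Consider the set of $(y,b_0,\dots,b_{N+1})$ with $y\in Y_c$, all $b_i\in\Gamma(y)$, and $\Psi_Nw(y)\in\co\{\Psi_Nb_i\}_i$. It is Souslin by Lemma \ref{lem:E}(i), and almost all its $y$-sections are nonempty by Carath\'eodory's theorem. So (B1) gives a Borel selection $(b_i(y))_i$.

The vector $(\phi_j\Psi_Nw)_{j\le N}$ lies a.e.\ on $Y_c$ in the convex hull of the $N+2$ integrable vectors $(\phi_j\Psi_Nb_i)_{j\le N}$. By (B4) there is a Borel index $\iota(y)$ such that $w_N(y):=b_{\iota(y)}(y)$ satisfies
\begin{equation}\label{eq:cond}
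\int_G\phi_j\,\Psi_N(w_N-w)\,d\lambda=0,\qquad j\le N,\quad G\in\cG.
\end{equation}
For $y\in Y_a$, use \eqref{eq:atom} and the induction hypothesis to choose $w_N(y)\in\Gamma(y)$ with $\Psi_Nw_N(y)=\Psi_Nw(y)$. Then $w_N$ satisfies \eqref{eq:strong}, and
\begin{equation}\label{eq:mom}
\int_{S^0}\phi_j\,\Psi_N(w_N-w)\,d\lambda=0,\qquad j\le N.
\end{equation}

The sequence $(w_N)$ lies in the compact set $\cS_t(u)$. By \eqref{eq:mom}, any limit point $w'$ satisfies $\int\phi_j\Psi_N(w'-w)\,d\lambda=0$ for all $j$ and $N$. The $\phi_j$ are dense and the $\Psi_N$ separate the points of $\mB$, so $w'=w$. Thus $w_N\to w$. Write $Q_N,D_N,\bar w_N$ for the quantities \eqref{eq:step} at $(u,z,w_N)$. By Lemma \ref{lem:cont}, $Q_N\to Q$ and $D_N\to D$ uniformly.

\medskip\noindent\textbf{Step 3: Major player's problem.}
Suppose that Assumption \ref{a:major}(i) applies. For large $N$, \eqref{eq:mom} shows that $w_N^0$ and $w^0$ have the same integrals against the determining measures. Together with uniform convergence, this gives $\sgn(Q_N-v^0)=\sgn(Q-v^0)$.

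Suppose that Assumption \ref{a:major}(ii) applies. For large $N$, \eqref{eq:cond} gives $\int_{Y_c}\psi\phi\,(w_N^0-w^0)\,d\lambda=0$ for every bounded $\cG$-measurable $\psi$. As $\psi_a\phi$ is integrable, truncation extends this to $\psi=\psi_a$. Since $w_N^0=w^0$ on $Y_a$, we get $Q_N=Q$.

In both cases, for large $N$, we have $\max Q_N=v^0$, and $Q_N$ has the same maximizers as $Q$.

\medskip\noindent\textbf{Step 4: Minor player's problem.}
We have $\bar w_N\in\cC_{t+1}$. Taking $\phi_j=q_{t+1}(u,\alpha,m,\cdot)$ in \eqref{eq:mom} shows that $\rho_i(\bar w_N)=\rho_i(\bar w)$ for $i\le N$, once $N$ is large. Hence $\sgn D_N=\sgn D$ for large $N$. With Step 3, it follows that $(z,w_N)$ satisfies \eqref{eq:stage}. So $v_N:=\cT_t(u,z,w_N)$ belongs to $E_t(u,\nu)$, and $v_N^0=v^0$. The equality of signs also gives
\[
v_N^1-v^1=D_N^+-D^+=\one_{\{D>0\}}\,P^{u,m}_{t+1}(\bar w_N-\bar w).
\]
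Therefore $\eta_j(v_N^1-v^1)=\eta'_j(\bar w_N-\bar w)=0$ for all $j\le k$ and large $N$, that is, $\Psi v_N=\Psi v$. This completes the induction. Nonemptiness follows from Theorem \ref{thm:convex}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{a:cont}, a perfect relaxed equilibrium exists in each of the following cases:
\begin{enumerate}[\upshape(a)]
\item $\lambda$ is purely atomic, as happens when $S^0$ is countable;
\item Assumptions \ref{a:minor} and \ref{a:major} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a) we have $E_t=\bar E_t$ by definition. So in both cases all sets $E_t(u,\nu)$ are nonempty, by Theorem \ref{thm:convex} or Theorem \ref{thm:purify}.

We construct, forwards in time, Borel maps $\nu_t:W_t\to\cM$ and $v_t:W_t\to\mK_t$ with
\begin{equation}\label{eq:promise}
v_t(u)\in E_t(u,\nu_t(u))\qquad\text{for $\Lambda_t$-a.e. }u.
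\end{equation}
The map $\nu_0$ is given, and $v_0$ exists by Lemma \ref{lem:E}(i) and (B1). Suppose that \eqref{eq:promise} holds at some $t<T$. Consider the set of $(u,z,w)$ that satisfy \eqref{eq:stage} with $\nu=\nu_t(u)$, condition \eqref{eq:strong}, and $\cT_t(u,z,w)=v_t(u)$. It is Souslin and its $u$-sections are nonempty $\Lambda_t$-a.e. By (B1) it has an a.e.\ Borel selection $z_t=(\mu_t,m_t,\alpha_t)$, $w_t$. With the evaluation map $e$ of (B3), set
\[
\nu_{t+1}(u,y)=F_t(u,m_t(u)),\qquad v_{t+1}(u,y)=e(w_t(u),y).
\]
Souslin sets are universally measurable, so Fubini's theorem and \eqref{eq:strong} give \eqref{eq:promise} at $t+1$. At the end put $\mu_T=\nu_T$. We obtain a profile that satisfies (E1) $\Lambda_t$-a.e.

We claim that $v_t(u)=(V^0_t(u),V_t(\cdot,u))$ for $\Lambda_t$-a.e.\ $u$, where $V^0,V$ are given by \eqref{eq:DP}. At $T$ this is \eqref{eq:promise}. If it holds at $t+1$, then for $\Lambda_t$-a.e.\ $u$ the class $w_t(u)$ is that of $y\mapsto(V^0_{t+1}(u,y),V_{t+1}(\cdot,(u,y)))$. For such $u$,
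\[
Q_t(\cdot,u)=Q[u,z_t(u),w_t(u)],\qquad D_t(\cdot,u)=D[u,z_t(u),w_t(u)].
\]
This proves the claim at $t$, and it turns \eqref{eq:stage} into (E2) and (E3).
\end{proof}

\begin{remark}
If $S^0$ is finite, take $\lambda$ uniform. The continuity hypotheses of \cite{YZZZ} then imply Assumption \ref{a:cont}. Thus case (a) contains \cite[Theorem 5.3]{YZZZ}, without the Lipschitz and cone conditions used there.
\end{remark}

\begin{corollary}\label{cor:analytic}
Let Assumption \ref{a:cont} hold, and let each of $S$ and $A$ be a finite union of points and nondegenerate compact intervals of $\mR$. Suppose that for all $t\le T-2$, $u\in W_t$ and $\mu,m\in\cM$:
\begin{enumerate}[\upshape(i)]
\item on each interval of $S$, the kernel $P^{u,m}_{t+1}$ and the function $f_t(\cdot,u,m)-g_t(\cdot,u,\mu)$ are analytic, and no function \eqref{eq:gap} with $\varphi\in\cC_{t+1}$ vanishes identically;
\item on each interval of $A$, the kernel $P^0_{t+1}(u,\cdot,m,\cdot)$ and the function $f^0_t(u,\cdot,m)$ are analytic, and no function \eqref{eq:gap0} with $\varphi\in\cC^0_{t+1}$ and $r\in\mR$ vanishes identically.
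\end{enumerate}
Then a perfect relaxed equilibrium exists.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:fd}(b),(c) and Theorem \ref{thm:main}(b).
\end{proof}

For example, if $g\equiv0$, then all $\varphi\in\cC_{t+1}$ are nonnegative. The last requirement in (i) then holds as soon as $f_t(\cdot,u,m)$ is positive somewhere on each interval.

\section{Gaussian Models and Counterexamples}\label{s:examples}

\subsection{Gaussian models}

Let $S^0=\mR^n$, $S=[-\infty,\infty]$, and let $A\subset\mR^\ell$ be compact. Consider
\begin{align*}
X^0_{t+1}&=b^0_t(U_t,m_t)+Ba_t+\sigma^0_t(U_t,m_t)\,\varepsilon^0_{t+1},\\
X_{t+1}&=\beta X_t+b_t(X_t,U_t,m_t)+\sigma_t(X_t,U_t,m_t)\,\varepsilon_{t+1}.
\end{align*}
Here the noises are independent and standard Gaussian, $B\in\mR^{n\times\ell}$, $\beta>0$, and the states $\pm\infty$ are absorbing. We assume:
\begin{enumerate}
\item[(G1)] $b^0_t$ and $\sigma^0_t$ are Borel and continuous in $m$, the matrix $\sigma^0_t$ is invertible, and $f^0_t,g^0$ are as in Assumption \ref{a:cont};
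\item[(G2)] $b_t,\sigma_t,f_t,g_t$ are bounded and Borel; for each $u$ they are continuous on $S\times\cM$ and analytic in $x\in\mR$; and $\sigma_t>0$;
\item[(G3)] $f_t(-\infty,u,m)<0<f_t(+\infty,u,m)$, and $g_t(\pm\infty,u,\mu)=\gamma_\pm$ for two constants $\gamma_\pm$.
\end{enumerate}

\begin{corollary}\label{cor:gauss}
Under {\upshape(G1)--(G3)}, a perfect relaxed equilibrium exists in each of the following cases:
\begin{enumerate}[\upshape(a)]
\item $A$ is finite, or the major player stops, meaning that $A=\{0,1\}$ and the action $1$ sends her to an added absorbing state $\triangle$;
\item $A\subset\mR$ is a nondegenerate interval and each $f^0_t(u,\cdot,m)$ is a nonconstant polynomial;
\item $\operatorname{rank}B<n$.
\end{enumerate}
If each $\nu_0(u)$ is atomless, the minor players use the nonrandomized stopping time $\inf\{t<T:D_t(X_t,U_t)\le0\}\wedge T$, and every stopping region $\{D_t(\cdot,u)\le0\}$ is a finite union of points and intervals.
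\end{corollary}

\begin{proof}
Let $\lambda$ be the standard Gaussian law, averaged with $\delta_\triangle$ in the stopping case. Assumption \ref{a:cont}(i) follows from Scheff\'e's lemma, and (ii) from bounded convergence. A Gaussian density is an analytic $L^1$-valued function of its mean and of a positive scale parameter. Indeed, it extends holomorphically to nearby complex parameters with a locally uniform Gaussian bound. Hence $P^{u,m}_{t+1}$ is analytic on $\mR$.

By backward induction, every $\varphi\in\cC_t$ has $\varphi(-\infty)=\gamma_-$ and $\varphi(+\infty)\ge\gamma_+$. So for each $t<T$ the continuous function \eqref{eq:gap} is negative on $[-\infty,-L]$ and positive on $[L,\infty]$ for some $L>0$. On $[-L,L]$ it is analytic and not identically zero. Lemma \ref{lem:fd}(a),(c) gives Assumption \ref{a:minor}.

In case (a), Assumption \ref{a:major}(i) follows from Lemma \ref{lem:fd}(b). In case (b), the integral in \eqref{eq:gap0} extends to a bounded analytic function of $a\in\mR$. If \eqref{eq:gap0} vanished on $A$, it would vanish on $\mR$, and a nonconstant polynomial would be bounded. So Lemma \ref{lem:fd}(c) applies.

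In case (c), put $\Sigma=\sigma^0_t(\sigma^0_t)^\top$, and let $\phi$ be the $\lambda$-density of $N(b^0_t,\Sigma)$. Then $q_{t+1}(u,a,m,\cdot)=\psi_a\phi$ with
\[
\psi_a(y)=\exp\big(a^\top B^\top\Sigma^{-1}(y-b^0_t)-\tfrac12a^\top B^\top\Sigma^{-1}Ba\big).
\]
Let $\cG$ be generated by $y\mapsto B^\top\Sigma^{-1}y$, and let $y_0\ne0$ lie in the kernel of this map. Each $G\in\cG$ is a union of lines parallel to $y_0$. Let $Y$ be Borel with $\lambda(Y)>0$. By Fubini's theorem there is a rational $r$ such that a nonnull family of these lines meets both $Y\cap\{y\cdot y_0<r\}$ and $Y\cap\{y\cdot y_0\ge r\}$ in positive length. So $Y$ is not a $\cG$-atom, and Assumption \ref{a:major}(ii) holds.

Theorem \ref{thm:main} now gives the equilibrium. Each $D_t(\cdot,u)$ has the form \eqref{eq:gap}, so it has finitely many zeros. If $\nu_0$ is atomless, then so is $\nu_t(u)$ for $\Lambda_t$-a.e.\ $u$, by induction. Conditions (E1) and (E3) then force $\mu_t(u)=\one_{\{D_t(\cdot,u)\le0\}}\nu_t(u)$.
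\end{proof}

\subsection{Counterexamples}

We now show that the hypotheses of Corollary \ref{cor:analytic} matter for each type of player. The examples use fast oscillations whose limit is a public lottery. This device is familiar from \cite{HRR} and from Khan, Rath and Sun \cite{KRS}.

Let $K=[-1,1]^d$, and let $c:K\to[0,\infty)$ be given by one of three choices:
\begin{enumerate}
\item[(C1)] $d=1$ and $c=0$;
\item[(C2)] $d=1$, $c$ is $C^\infty$, $c=0$ on $[-\frac12,\frac12]$, and $c(1)=5$;
\item[(C3)] $d=2$ and $c(x)=5x_2^2$.
\end{enumerate}
In each case $c$ vanishes on the segment $|x_1|\le\frac12$ of the first coordinate axis.

In both examples, $T=2$, $X^0_0$ is deterministic, and $X^0_2$ has law $\lambda$ and is irrelevant. We write $y$ for $X^0_1$. The minor state space is $S=S'\cup\{*\}$, where $*$ is isolated, absorbing, and has initial mass $\frac12$. Define the continuous functions
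\[
\theta=\theta(m)=m(S'),\qquad\zeta=\zeta(m)=\min\{1,2m(\{*\})\}.
\]
Let $g^0=g_0=g_2=0$ and $g_1=-\one_{S'}$. At the state $*$, let $f_0=1$ and $f_1=\theta\sin(y/\theta)$, read as $0$ when $\theta=0$.

\begin{example}[Infinitely many minor states]\label{ex:1}
Let $A=\{0,1\}$, $f^0=0$, and let $y$ be uniform on $S^0=[0,1]$ whatever the action. Let $S'=K$, with the remaining initial mass spread uniformly. For $x\in K$, let $P_t(x,\cdot)$ have density $x'\mapsto1+\sin(x_1x_1')$ with respect to the uniform law on $K$, and let
\[
f_0=-c(x)-4\theta,\qquad f_1=\zeta(1-\zeta)+(\zeta-\tfrac12)\sin(x_1y).
\]
\end{example}

\begin{example}[Infinitely many major actions]\label{ex:2}
Let $S'=\{\circ\}$ be a single absorbing state, $A=K$ and $S^0=[-1,1]\cup\{2,3\}$. Let
\begin{gather*}
P^0_1(a,dy)=\tfrac14\big(1+\sin(a_1y)\big)\one_{[-1,1]}(y)\,dy+\tfrac12a_1^2\,\delta_2(dy)+\tfrac12(1-a_1^2)\,\delta_3(dy),\\
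f^0_0=-c(a)-\sqrt\theta\,a_1^2,\qquad f^0_1=(4\zeta-2)\one_{[0,1]}(y).
\end{gather*}
At the state $\circ$, let $f_0=-10\,\theta$ and $f_1=\zeta(1-\zeta)\one_{[0,1]}(y)+2\cdot\one_{\{2\}}(y)$.
\end{example}

\begin{theorem}\label{thm:counter}
For each of {\upshape(C1)--(C3)}, the games of Examples \ref{ex:1} and \ref{ex:2} satisfy Assumption \ref{a:cont} and have no relaxed equilibrium.
\end{theorem}

\begin{proof}
Assumption \ref{a:cont} holds with $\lambda$ uniform in Example \ref{ex:1}, and with $\lambda$ proportional to $\one_{[-1,1]}dy+\delta_2+\delta_3$ in Example \ref{ex:2}.

For $\eta\in L^1[0,1]$ put $\mathcal F\eta(s)=\int_0^1\eta(y)\sin(sy)\,dy$. This function is odd and entire. By uniqueness of the Fourier transform, applied to the odd extension of $\eta$,
\begin{equation}\label{eq:inj}
\mathcal F\eta\le0\text{ on }[-\tfrac12,\tfrac12]\qquad\Longrightarrow\qquad\eta=0\text{ a.e.}
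\end{equation}

Suppose that a relaxed equilibrium exists, and apply Lemma \ref{lem:char}. The law $p_1$ of $y$ has a positive density on $[0,1]$. Since $D_0(*)\ge1$, all players at $*$ continue at date $0$. On $S'$ we have $D_1=f_1+1>0$ and $V_1=f_1$. Hence $\theta(m_1(y))=\theta(m_0)=:\vartheta$ for $p_1$-a.e.\ $y$. For $y\in[0,1]$ put
\[
\chi(y)=\zeta(m_1(y))-\tfrac12,\qquad\text{and let}\qquad\kappa=\int_0^1\big(\tfrac14-\chi^2\big)\,dy\ge0.
\]
If $\vartheta>0$, then (E3) at $*$ gives $\chi(y)=\frac12\sgn\sin(y/\vartheta)$ a.e. Its primitive $\int_0^y\chi$ takes values in $[0,\pi\vartheta/2]$. Integrating by parts, we obtain
\begin{equation}\label{eq:osc}
\vartheta>0\qquad\Longrightarrow\qquad\kappa=0\quad\text{and}\quad|\mathcal F\chi(s)|\le\pi\vartheta|s|\ \text{ for all }s.
\end{equation}

\textit{Example \ref{ex:1}.} Since $\mathcal F\chi$ is odd, for $x\in K$ we have
\[
D_0(x)=-c(x)-4\vartheta+\kappa+\mathcal F(\mathcal F\chi)(x_1).
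\]
If $\vartheta>0$, then $D_0<0$ on $K$ by \eqref{eq:osc}, so $\vartheta=m_0(K)=0$, a contradiction. If $\vartheta=0$, all players in $K$ stop at date $0$. Then $D_0\le0$ a.e.\ on $K$, and by continuity everywhere on $K$. So $\kappa+\mathcal F(\mathcal F\chi)\le0$ on $[-\frac12,\frac12]$. Evaluating at $0$ gives $\kappa=0$. Applying \eqref{eq:inj} twice gives $\chi=0$, so $\kappa=\frac14$, a contradiction.

\textit{Example \ref{ex:2}.} Here
\begin{align*}
Q_0(a)&=-c(a)-\sqrt\vartheta\,a_1^2+\int_0^1\chi\,dy+\mathcal F\chi(a_1),\\
D_0(\circ)&=-10\,\vartheta+\int a_1^2\,\alpha_0(da)+\int_{[0,1]}\big(\tfrac14-\chi^2\big)\,dp_1.
\end{align*}
Suppose $\vartheta>0$. A maximizer $a$ has $Q_0(a)\ge Q_0(0)$, so $a_1^2\le\pi^2\vartheta$ by \eqref{eq:osc}. Then $D_0(\circ)\le(\pi^2-10)\vartheta<0$, which forces $\vartheta=0$, a contradiction. Suppose $\vartheta=0$. Then $D_0(\circ)\le0$, so $|\chi|=\frac12$ a.e.\ and $\alpha_0$ is carried by $\{a_1=0\}$. By (E2), $\max Q_0\le\int_0^1\chi\,dy$. Hence $\mathcal F\chi\le0$ on $[-\frac12,\frac12]$, and \eqref{eq:inj} gives $\chi=0$, a contradiction.
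\end{proof}

\begin{remark}
In Example \ref{ex:1} the set $A$ is finite, and in Example \ref{ex:2} the set $S$ is finite. So neither Assumption \ref{a:minor} nor Assumption \ref{a:major} can be dropped from Theorem \ref{thm:main}(b).

Under (C1) the data are analytic in one variable, and only the exclusion of complete indifference in Corollary \ref{cor:analytic} fails. Under (C2) and (C3) complete indifference on $K$ is impossible. Indeed, $c$ takes the values $0$ and $5$, while the relevant continuation values are bounded by $1$ in Example \ref{ex:1} and by $2$ in Example \ref{ex:2}. Thus (C2) shows that analyticity cannot be replaced by $C^\infty$ smoothness, and (C3) shows that intervals cannot be replaced by squares.
\end{remark}

\appendix
\section{Proofs of Lemmas}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:char}]
For any relaxed control $\alpha'$, telescoping \eqref{eq:DP} gives
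\[
J^0(\alpha';\mu,m)=\int V^0_0\,dP^0_0-\sum_{t<T}\int\!\!\int\big(V^0_t(u)-Q_t(a,u)\big)\,\alpha'_t(u)(da)\,p_t(du;\alpha',m).
\]
The integrands are nonnegative, and they vanish for some control by the measurable maximum theorem \cite[Theorem 18.19]{AB}. So $\alpha$ is optimal exactly when (E2) holds $p_t(\cdot;\alpha,m)$-a.e.\ for all $t$.

For the measures \eqref{eq:occ} we have $\tilde m_t\pi_{t+1}=\nu_{t+1}(u')(dx')\,p_{t+1}(du';\alpha,m)$. By uniqueness of disintegration, they satisfy \eqref{eq:LP} exactly when (E1) holds a.e.

Finally, $V_t=g_t+D_t^+=f_t+\pi_{t+1}V_{t+1}+D_t^-$. For any $(\tilde\mu,\tilde m)\in\cR[m;\alpha]$, integrate the first expression against $\tilde\mu_t$ and the second against $\tilde m_t$. Summing over $t$ and using \eqref{eq:LP},
\[
J^1(\tilde\mu,\tilde m;\mu,m)=\int V_0\,dm_0^*-\sum_{t<T}\big(\tilde\mu_t(D_t^+)+\tilde m_t(D_t^-)\big).
\]
The sum vanishes for the rule that stops on first entering $\{D_t\le0\}$. So a feasible pair is optimal exactly when the sum is zero. For the measures \eqref{eq:occ}, this is (E3).
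\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Convexity is clear. Let $(w_n)$ be a sequence in the set. With $(x_i)$ dense in $S$, the map $Jb=(b^0,2^{-1}b^1(x_1),2^{-2}b^1(x_2),\dots)$ is a bounded linear injection $\mB\to\ell^2$. Pass to a subsequence along which $Jw_n$ converges weakly in $L^2(\lambda;\ell^2)$. By Mazur's lemma there are $\hat w_k\in\co\{w_n:n\ge k\}$ such that $J\hat w_k$ converges a.e.\ to the weak limit. Now $\hat w_k(y)\in H(y)$, and $J$ maps this compact set homeomorphically onto its image. So $\hat w_k(y)$ converges a.e.\ in $\mB$ to some $w(y)\in H(y)$. Then $w\in L_t$, \eqref{eq:tail} holds, and $Jw_n\to Jw$ weakly.

Fix $\phi\in L^1(\lambda)$. We have $J\int\phi w_n\,d\lambda\to J\int\phi w\,d\lambda$ weakly, first for bounded $\phi$ and then in general by uniform boundedness. It remains to show that the sequence $\int\phi w_n\,d\lambda$ is totally bounded in $\mB$, for then it converges in norm to its only possible limit point $\int\phi w\,d\lambda$.

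Let $(b_j)$ be dense in $\mK_t$, let $C$ bound the norm on $\mK_t$, and fix $\epsilon>0$. As each $H(y)$ is compact, the Borel sets
\[
Y_N=\Big\{y:\sup_n\min_{j\le N}\|w_n(y)-b_j\|\le\epsilon\Big\}
\]
increase to a set of full measure. Each $\int\phi w_n\,d\lambda$ lies within $\epsilon\|\phi\|_1+C\int_{S^0\setminus Y_N}|\phi|\,d\lambda$ of the compact set $\{\sum_{j\le N}c_jb_j:\sum_j|c_j|\le\|\phi\|_1\}$. This proves total boundedness, and hence compactness. If the original sequence converges, its limit is the $w$ just constructed, which gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Fix $u$. As $\mK_{t+1}$ is bounded, the map $(\phi,w)\mapsto\int\phi w\,d\lambda$ is jointly continuous on $L^1(\lambda)\times L_{t+1}$. By uniform continuity, $(a,m)\mapsto q_{t+1}(u,a,m,\cdot)$ is a uniform limit in $L^1(\lambda)$ of finite sums $\sum_j\gamma_j(a)q_{t+1}(u,a_j,m,\cdot)$, where $(\gamma_j)$ is a continuous partition of unity. Hence $(\alpha,m)\mapsto q_{t+1}(u,\alpha,m,\cdot)$ is continuous too.

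It follows that $\bar w\in C(S)$ is continuous in $(z,w)$, and that $Q[u,z,w](a)$ and $D[u,z,w](x)$ are jointly continuous in $(a,z,w)$ and $(x,z,w)$. Since $A$ and $S$ are compact, $Q$, $D$ and $\cT_t$ are continuous in the supremum norms. In the same way $m\mapsto P^{u,m}_{t+1}\varphi\in C(S)$ is continuous for $\varphi\in C(S)$, so $F_t(u,\cdot)$ is continuous.

With the other arguments fixed, the point values of $Q$ and $D$ and the integrals $F_t(u,m)(\varphi)$ are Borel in $u$, by Fubini's theorem. These functionals generate the relevant Borel $\sigma$-fields. Norm convergence in $L_{t+1}$ implies $\ft$-convergence. So all the maps are Carath\'eodory functions, and they are jointly Borel by \cite[Lemma 4.51]{AB}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:E}]
Both parts hold at $T$. Assume that they hold at $t+1$.

(i) With $e$ as in (B3), the set of $(u,m,w,y)$ such that $e(w,y)\in E_{t+1}((u,y),F_t(u,m))$ is a Borel preimage of a Souslin set. By (B2), condition \eqref{eq:strong} defines a Souslin set of $(u,m,w)$. Condition \eqref{eq:stage} is Borel, so the two conditions together define a Souslin set. The graph of $E_t$ is a Borel image of this set.

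The same argument applies to $\bar E_t$, once we know that $\cco\bar E_{t+1}$ has a Souslin graph. This holds because $b\in\cco\Gamma$ if and only if, for every $n$, there are $k$ and $b_1,\dots,b_k\in\Gamma$ with $\|b-\frac1k\sum_ib_i\|<\frac1n$.

(ii) Let $(m_n,w_n)\to(m,w)$ in $\cM\times\cS_t(u)$, where each $(m_n,w_n)$ satisfies \eqref{eq:diffuse}. For each $y$, the map $\bar E_{t+1}((u,y),\cdot)$ has a closed graph and values in a fixed compact set, so it is upper hemicontinuous. Since $F_t(u,m_n)\to F_t(u,m)$, for a.e.\ $y\in Y_c$ the distance from $w_n(y)$ to the closed convex set $\cco\bar E_{t+1}((u,y),F_t(u,m))$ tends to zero. By \eqref{eq:tail}, $(m,w)$ satisfies \eqref{eq:diffuse}.

Now let $\nu_n\to\nu$ and $v_n\to v$, where $v_n=\cT_t(u,z_n,w_n)\in\bar E_t(u,\nu_n)$ as in Definition \ref{def:E}. Along a subsequence, $(z_n,w_n)\to(z,w)$ in $Z\times\cS_t(u)$. Condition \eqref{eq:diffuse} passes to the limit as just shown. Condition \eqref{eq:atom} does so by the induction hypothesis, since $w_n(y)\to w(y)$ at atoms. Condition \eqref{eq:stage} and the identity $v=\cT_t(u,z,w)$ follow from Lemma \ref{lem:cont}. Thus $v\in\bar E_t(u,\nu)$.
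\end{proof}

\section{Measure-Theoretic Tools}\label{app:B}

Souslin sets are universally measurable. They are stable under countable unions, countable intersections, and Borel images and preimages \cite{Kechris}. Let $\Theta$ and $Y$ be Polish spaces, and let $\cW\subset\Theta\times Y$ be Souslin, with sections $\cW_\theta$.

\begin{enumerate}
\item[(B1)] (Jankov--von Neumann \cite[Theorem 18.1]{Kechris}.) If $\gamma$ is a finite Borel measure on $\Theta$ and $\cW_\theta\ne\emptyset$ for $\gamma$-a.e.\ $\theta$, then there is a Borel map $s:\Theta\to Y$ with $s(\theta)\in\cW_\theta$ for $\gamma$-a.e.\ $\theta$. The cited theorem gives a universally measurable selection, which one modifies on a null set.

\item[(B2)] (Kond\^o--Tugu\'e \cite[Theorem 29.26]{Kechris}.) For $\gamma\in\cP(Y)$ and $r\in\mR$, the set $\{\theta:\gamma(\cW_\theta)>r\}$ is Souslin. Hence so is $\{\theta:\gamma(\cW_\theta)=1\}$.

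\item[(B3)] There is a Borel map $e:L_t\times S^0\to\mK_t$ with $e(w,\cdot)=w$ a.e.\ for each $w$. Indeed, take Borel maps $w_j:S^0\to\mK_t$ that are norm dense in $L_t$, and let $j_n(w)$ be the least $j$ with $\|w_j-w\|_{L^1}\le2^{-n}$. Put $e(w,y)=\lim_nw_{j_n(w)}(y)$ where the limit exists, and $e(w,y)=k_t$ elsewhere.

\item[(B4)] (Dynkin--Evstigneev \cite{DE}; see also \cite{HS17}.) Suppose that there is no $\cG$-atom. Let $h_0,\dots,h_n:Y_c\to\mR^k$ be $\lambda$-integrable, and let $h$ be Borel with $h(y)\in\co\{h_0(y),\dots,h_n(y)\}$ a.e. Then there is a Borel map $\iota:Y_c\to\{0,\dots,n\}$ such that
\[
\int_Gh_{\iota(y)}(y)\,\lambda(dy)=\int_Gh\,d\lambda\qquad\text{for all }G\in\cG.
\]
For trivial $\cG$, this is the form of Lyapunov's theorem due to Dvoretzky, Wald and Wolfowitz \cite{DWW}.
\end{enumerate}

{\small
\begin{thebibliography}{99}
\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.
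\bibitem{BD} P.~Barelli and J.~Duggan, \emph{Subgame-perfect equilibrium in games with almost perfect information: Dispensing with public randomization}, Theor. Econ., 16 (2021), pp.~1221--1248.
\bibitem{Bertucci} C.~Bertucci, \emph{Optimal stopping in mean field games, an obstacle problem approach}, J. Math. Pures Appl., 120 (2018), pp.~165--194.
\bibitem{BDT} G.~Bouveret, R.~Dumitrescu and P.~Tankov, \emph{Mean-field games of optimal stopping: a relaxed solution approach}, SIAM J. Control Optim., 58 (2020), pp.~1795--1821.
\bibitem{CDL16} R.~Carmona, F.~Delarue and D.~Lacker, \emph{Mean field games with common noise}, Ann. Probab., 44 (2016), pp.~3740--3803.
\bibitem{CDL17} R.~Carmona, F.~Delarue and D.~Lacker, \emph{Mean field games of timing and models for bank runs}, Appl. Math. Optim., 76 (2017), pp.~217--260.
\bibitem{CZ} R.~Carmona and X.~Zhu, \emph{A probabilistic approach to mean field games with major and minor players}, Ann. Appl. Probab., 26 (2016), pp.~1535--1580.
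\bibitem{Cui} K.~Cui, G.~Dayan{\i}kl{\i}, M.~Lauri\`ere, M.~Geist, O.~Pietquin and H.~Koeppl, \emph{Learning discrete-time major-minor mean field games}, arXiv:2312.10787.
\bibitem{DM} F.~Delarue and C.~Mou, \emph{Major-minor mean field games: common noise helps}, arXiv:2501.02627.
\bibitem{Duggan} J.~Duggan, \emph{Noisy stochastic games}, Econometrica, 80 (2012), pp.~2017--2045.
\bibitem{DLT} R.~Dumitrescu, M.~Leutscher and P.~Tankov, \emph{Energy transition under scenario uncertainty: a mean-field game of stopping with common noise}, Math. Financ. Econ., 18 (2024), pp.~233--274.
\bibitem{DWW} A.~Dvoretzky, A.~Wald and J.~Wolfowitz, \emph{Relations among certain ranges of vector measures}, Pacific J. Math., 1 (1951), pp.~59--74.
\bibitem{DE} E.~B. Dynkin and I.~V. Evstigneev, \emph{Regular conditional expectations of correspondences}, Theory Probab. Appl., 21 (1976), pp.~325--338.
\bibitem{FP} G.~Ferrari and A.~Pajola, \emph{Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise}, arXiv:2507.19123.
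\bibitem{HRR} C.~Harris, P.~Reny and A.~Robson, \emph{The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization}, Econometrica, 63 (1995), pp.~507--544.
\bibitem{HS17} W.~He and Y.~Sun, \emph{Stationary Markov perfect equilibria in discounted stochastic games}, J. Econom. Theory, 169 (2017), pp.~35--61.
\bibitem{HS20} W.~He and Y.~Sun, \emph{Dynamic games with (almost) perfect information}, Theor. Econ., 15 (2020), pp.~811--859.
\bibitem{HTZ} X.~He, X.~Tan and J.~Zou, \emph{A mean-field version of Bank--El Karoui's representation of stochastic processes}, arXiv:2302.03300.
\bibitem{Huang} M.~Huang, \emph{Large-population LQG games involving a major player: the Nash certainty equivalence principle}, SIAM J. Control Optim., 48 (2010), pp.~3318--3353.
\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp.~221--252.
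\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{KRS} M.~A. Khan, K.~P. Rath and Y.~Sun, \emph{On a private information game without pure strategy equilibria}, J. Math. Econom., 31 (1999), pp.~341--359.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.
\bibitem{Nutz} M.~Nutz, \emph{A mean field game of optimal stopping}, SIAM J. Control Optim., 56 (2018), pp.~1206--1221.
\bibitem{YZZZ} X.~Yu, J.~Zhang, K.~Zhang and Z.~Zhou, \emph{Major-minor mean field game of stopping: An entropy regularization approach}, arXiv:2501.08770.
\end{thebibliography}
}

\end{document}
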